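# Polyhedral Approximation of the Second-Order Cone with a Fixed Number of Additional Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The second-order cone $\mathbb L^n$ has polyhedral inner $\epsilon$-approximations with $\mathcal O(n\log\frac1\epsilon)$ variables and inequalities. We ask how many inequalities are needed as $\epsilon\to0$ when $n$ and the number $p\ge1$ of additional variables are fixed. The tower-of-variables construction uses $\mathcal O(\epsilon^{-b/2})$ inequalities, where $b=\lceil\frac{n-1}{p+1}\rceil$. Counting faces gives a lower bound with the same exponent without the rounding. We improve both sides.

For $\frac34(n-1)\le p+1<n-1$, a construction based on circle packings lowers the exponent of the tower by an absolute constant. In the other direction, we show that the tower is optimal up to logarithmic factors whenever $p+1$ divides $n$. This settles the exponent for one additional variable in every dimension. For every fixed $p$, we determine the exponent up to an additive error $\mathcal O(1/n)$.

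**Keywords:** Approximation – Extended Formulations – Second-Order Cone Optimization – Lower Bounds – Robust Optimization

**Mathematics Subject Classification:** 90C05 – 90C25 – 52A27

## 1 Introduction

A linear constraint whose coefficients are only known to lie in an ellipsoid has a second-order cone constraint as its robust counterpart. Replacing the cone by a polyhedron inside it makes the model linear again and keeps every solution robust feasible. Good replacements are extended formulations, so each uncertain constraint contributes both new inequalities and new variables to the model.

In the standard constructions, the number of new variables grows with the accuracy. This paper studies what accuracy costs when that number is fixed in advance.

### Related work

Ben-Tal and Nemirovski [2001] construct an outer $\epsilon$-approximation of $\mathbb L^n$ of size $\mathcal O(n\log\frac1\epsilon)$ and prove that this many inequalities are necessary, up to a constant factor. Glineur [2000] refines the construction. Bärmann et al. [2016], the starting point of this paper, obtain an inner approximation of the same size and transfer the lower bound to it (their Theorem 2.11 and Corollaries 2.13 and 2.14). Kocuk [2021] gives rational outer approximations.

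The building block of these constructions is a regular polygon, generated by reflections as in Kaibel and Pashkovich [2011]. The regular $m$-gon needs asymptotically between about $1.44\log_2m$ and $2\log_2m$ inequalities; see Goucha et al. [2017] and Vandaele et al. [2017].

The number of additional variables is studied by Conforti et al. [2017]. The proof of their Lemma 5 shows that a polytope with $q$ facets has at most $(q+1)^{p+1}$ facets after $p$ variables are projected out. For fixed $n$, an $\epsilon$-approximation of the ball in $\mathbb R^n$ has $\Omega(\epsilon^{-(n-1)/2})$ facets. This gives the *counting bound*
$$q=\Omega\big(\epsilon^{-\frac{n-1}{2(p+1)}}\big).$$
It matches the tower of variables when $p+1$ divides $n-1$. Otherwise a polynomial gap remains, and this gap is our subject.

### Contribution

Let $q(n,p,\epsilon)$ be the least number of inequalities in an inner $\epsilon$-approximation of $\mathbb L^n$ with at most $p$ additional variables.

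**Theorem 1.1.** *Fix $n\ge2$ and $p\ge1$, and let $b=\lceil\frac{n-1}{p+1}\rceil$. The following hold as $\epsilon\to0$, with implied constants depending on $n$ and $p$.*

1. *If $p+1\ge\frac34(n-1)$, then $q(n,p,\epsilon)=\mathcal O(\epsilon^{-1+c_0})$, where $c_0>0$ is an absolute constant.*
2. *In all cases,*
$$q(n,p,\epsilon)=\Omega\Big(\epsilon^{-\frac1{2p}\left(n-1-\left\lfloor\frac{n-1}{p+1}\right\rfloor\right)}\big/\log^3\tfrac1\epsilon\Big).$$
3. *If $b>2p$, then*
$$q(n,p,\epsilon)\ge\epsilon^{-\frac b2+\frac{p^2}{b-2p}}\big/\log^{\mathcal O(1)}\tfrac1\epsilon .$$

The tower needs $n-2$ additional variables to reach any exponent below $1$. Part 1 does so with about a quarter fewer.

Part 2 exceeds the counting bound by a power of $1/\epsilon$ whenever $p+1$ does not divide $n-1$. It reaches the exponent $b/2$ of the tower when $p+1$ divides $n$. For instance, $q(4,1,\epsilon)=\epsilon^{-1+o(1)}$, where counting gives only $\epsilon^{-3/4}$. Part 3 shows that for fixed $p$ no construction improves the exponent $b/2$ by more than $\mathcal O(1/n)$.

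By scaling, all three statements also hold for outer approximations. They do not alter the order $n\log\frac1\epsilon$ that is attainable with an unrestricted number of variables.

Section 2 recalls the tower and proves Part 1. Section 3 proves Parts 2 and 3, and Section 4 lists what remains open.

## 2 Inner Approximations with Few Variables

### 2.1 The Tower of Variables

We write $|\cdot|$ for the Euclidean norm and $\mathbb L^n=\{(r,z)\in\mathbb R\times\mathbb R^n : |z|\le r\}$. Throughout, $0<\epsilon\le\frac12$.

**Definition 2.1.** *A linear system in $(r,z)$ and additional variables $h\in\mathbb R^p$ is an* inner $\epsilon$-approximation *of $\mathbb L^n$ if its projection onto $(r,z)$ lies in $\mathbb L^n$ and contains every point with $(1+\epsilon)|z|\le r$.*

The projection is full-dimensional, so any equations can be removed by eliminating additional variables. We therefore consider only systems of inequalities.

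The next lemma is the decomposition of Ben-Tal and Nemirovski [2001], with blocks of arbitrary size arranged in a chain.

**Lemma 2.2.** *Let $b_1+\dots+b_k\ge n-1$. Suppose that each $\mathbb L^{b_i+1}$ has an inner $\frac\epsilon{2k}$-approximation with $p_i$ additional variables and $q_i$ inequalities. Then $\mathbb L^n$ has an inner $\epsilon$-approximation with $k-1+\sum p_i$ additional variables and $\sum q_i$ inequalities.*

*Proof.* Pad $z$ with zeros and write $z=(t_0,z^1,\dots,z^k)$ with $z^i\in\mathbb R^{b_i}$. Introduce $t_1,\dots,t_{k-1}$, put $t_k=r$, and require $(t_i,(t_{i-1},z^i))$ to lie in the $i$-th approximation. This implies $|z|\le r$. Conversely, if $(1+\epsilon)|z|\le r$, then the values $t_i=(1+\frac\epsilon{2k})^i|(t_0,z^1,\dots,z^i)|$ for $1\le i<k$ are feasible. □

For a $\delta$-net of the sphere $S^b$, the $\mathcal O(\delta^{-b})$ inequalities $\langle a,z\rangle\le(1-\delta^2/2)r$, with $a$ in the net, form an inner $\mathcal O(\delta^2)$-approximation of $\mathbb L^{b+1}$. This yields the benchmark for the rest of the paper.

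**Corollary 2.3.** *For fixed $n$ and $p$, we have $q(n,p,\epsilon)=\mathcal O(\epsilon^{-b/2})$ with $b=\lceil\frac{n-1}{p+1}\rceil$.*

### 2.2 An Approximation of $\mathbb L^5$ from Circle Packings

For $n=5$, Corollary 2.3 gives $\mathcal O(\epsilon^{-1})$ both for $p=1$ and for $p=2$. We show that the second variable can be put to use.

**Theorem 2.4.** *There is a constant $c_0\in(0,\frac12)$ with $q(5,2,\epsilon)=\mathcal O(\epsilon^{-1+c_0})$.*

The polygon constructions fold a circle onto a short arc. We fold $S^3$ onto a short arc instead. We need one inequality for each endpoint of a segment along which the fold preserves length, up to the required resolution. If the fold is the distance to a finite set, these endpoints fill two-dimensional Voronoi walls. We cut discs out of the walls and let the affected segments end on curves.

This geometry is borrowed from the focal conic textures of smectic liquid crystals described by Bidaux et al. [1973] and Sethna and Kléman [1982]. We express it in the coordinates of Lie sphere geometry (see Cecil [2008]). No result from these sources is assumed. All implied constants in this subsection are absolute.

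On $\mathbb R^4\times\mathbb R^2$, consider the bilinear form
$$[(A,e),(A',e')]=\langle e,e'\rangle-\langle A,A'\rangle .$$
A vector $N$ is *null* if $[N,N]=0$. For $x\in S^3$, let $N(x,v)=(x,(\cos v,\sin v))$. With $\operatorname{dist}$ denoting angular distance,
$$[N(x,v),N(x',v')]=\cos(v-v')-\cos\operatorname{dist}(x,x').\tag{1}$$

**Lemma 2.5.** *Let $0<\delta\le\rho$ be small. Let $\mathcal S\subset\mathbb R^4\times\mathbb R^2$ be a finite set such that*

- *(a) $[N,N']\ge0$ for all $N,N'\in\mathcal S$;*
- *(b) for every $x\in S^3$, there are $v\in[0,\rho]$ and a null vector in $\operatorname{cone}(\mathcal S)$ within Euclidean distance $\delta$ of $N(x,v)$.*

*Then $\mathbb L^5$ has an inner $\mathcal O(\delta^2)$-approximation with two additional variables and $|\mathcal S|+\mathcal O(\rho\delta^{-2})$ inequalities.*

*Proof.* Triangulate $S^2$ with triangles of diameter at most $\delta$ and vertices $\Omega(\delta)$ apart. Let $\mathcal T$ consist of the $\mathcal O(\rho\delta^{-2})$ vertices $a$ with $|a_2|\le4\rho$. For $z=(\bar z,z_5)$ and $h\in\mathbb R^2$, impose
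$$\langle A,\bar z\rangle\le\langle e,h\rangle\quad((A,e)\in\mathcal S),\qquad\langle a,(h,z_5)\rangle\le r\quad(a\in\mathcal T).$$

By (a), we have $|A|\le|e|$ on $\operatorname{conv}(\mathcal S)$. The minimax theorem gives
$$\max_{|h|\le|\bar z|}\ \min_{(A,e)\in\operatorname{conv}(\mathcal S)}\big(\langle e,h\rangle-\langle A,\bar z\rangle\big)=\min_{(A,e)\in\operatorname{conv}(\mathcal S)}\big(|e||\bar z|-\langle A,\bar z\rangle\big)\ge0 .$$
Hence every point of $\mathbb L^5$ extends to a solution.

Conversely, take a solution with $z\ne0$. Write $\bar z=|\bar z|x$ with $x\in S^3$, and let $(A,e)$ be the null vector from (b). The vector $\xi=(|\bar z|e,z_5)$ satisfies $|\xi_2|\le3\rho|\xi|$. It is therefore a nonnegative combination of vectors in $\mathcal T$ with total weight $w\le|\xi|/\cos\delta$. The vector $(|\bar z|A,z_5)$ has length $|\xi|$ and lies within $\delta|z|$ of $z$. Thus
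$$(1-\delta^2)|\xi||z|\le\langle(|\bar z|A,z_5),z\rangle\le\langle\xi,(h,z_5)\rangle\le wr ,$$
and $|z|\le(1+\mathcal O(\delta^2))r$. By convexity, this also holds for solutions with $z=0$. Rescaling $r$ gives an inner approximation. □

The second ingredient is a standard porosity estimate.

**Lemma 2.6.** *There is $\gamma\in(1,2)$ with the following property. Every intersection $G\subseteq S^2$ of closed hemispheres contains disjoint open caps, with radii in $\{2^{-l}:l\ge1\}$, such that*

- *the number of caps of radius $\alpha$ is $\mathcal O(\alpha^{-\gamma})$;*
- *the uncovered set $G_0\subseteq G$ contains a $\tau$-net of size $\mathcal O(\tau^{-\gamma})$ for every $\tau\le1$.*

*Proof.* For $\alpha=\frac12,\frac14,\dots$ in turn, add a maximal family of caps of radius $\alpha$. By maximality, each $\omega\in G_0$ is within $\alpha$ of a chosen cap of radius at least $\alpha$, or of an open hemisphere outside $G$. So some point within $2\alpha$ of $\omega$ has distance at least $\alpha$ from $G_0$.

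Let $F(t)$ be the area of the open $t$-neighbourhood of $G_0$. Let $J$ be the size of a maximal $6\alpha$-separated subset of $G_0$. Then $F(\alpha/2)=\mathcal O(J\alpha^2)$. The caps of radius $\alpha/2$ around the corresponding $J$ points just found show that $F(4\alpha)-F(\alpha/2)=\Omega(J\alpha^2)$. Hence $F(\alpha/2)\le(1-c)F(4\alpha)$ for an absolute $c>0$, and $F(t)=\mathcal O(t^{2-\gamma})$ for some $\gamma\in(1,2)$.

Both claims follow by comparing areas. For the first, note that the boundary of each chosen cap lies in $G_0$. □

*Proof of Theorem 2.4.* Let $\delta$ be small, and put $\rho=\delta^{(2-\gamma)/11}$ and $\tau=\delta\rho^3$. We construct a set $\mathcal S$ for Lemma 2.5.

**Walls.** Choose a maximal $\rho$-separated set of *centres* in $S^3$, and represent a centre $o$ by $O=N(o,0)$. Let $\psi(x)\le\rho$ be the distance from $x$ to the nearest centre. If $x$ has at least two nearest centres, call the positive multiples of $N(x,\psi(x))$ *wall vectors*.

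Since $\psi$ is 1-Lipschitz, (1) shows that all products among centres and wall vectors are nonnegative. Moreover,
$$[N,N']>0\quad\text{for non-proportional wall vectors }N,N'.\tag{2}$$
Indeed, suppose $\psi(x)=\psi(x')+\operatorname{dist}(x,x')$ with $x\neq x'$. Then every nearest centre of $x'$ lies on the continuation of the geodesic from $x$ through $x'$, so there is only one.

Fix two centres $o,o'$ that are both nearest to some point. There are $\mathcal O(\rho^{-3})$ such pairs, and $\beta=[O,O']$ has order $\rho^2$. Let $E=(0,(0,1))$, and let $U$ be the $[\cdot,\cdot]$-orthogonal complement of $O,O',E$. We regard $U$ as a three-dimensional Euclidean space with inner product $\omega\cdot\omega'=-[\omega,\omega']$ and norm $|\cdot|_U$.

An orthonormal basis of $U$ consists of two vectors $(A,0)$ with $A\perp o,o'$ and the vector $(\bar o,(\cos\vartheta,0))/\sin\vartheta$. Here $\bar o$ is the midpoint of $o$ and $o'$, and $2\vartheta$ is their distance. These vectors have Euclidean length $\mathcal O(1/\rho)$. Every vector can be written as
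$$N=\lambda O+\lambda'O'+N_0E+\vec N\quad(\vec N\in U),\qquad[N,N]=2\beta\lambda\lambda'+N_0^2-|\vec N|_U^2,\tag{3}$$
where $\lambda=[N,O']/\beta$ and $\lambda'=[N,O]/\beta$.

For a unit vector $\omega\in U$, put $W(\omega)=E+\omega$. Let $G$ be the set of those $\omega$ with $[W(\omega),O'']\ge0$ for all other centres $O''$. Each condition defines a hemisphere, because $O''$ is orthogonal to $E$ and is not in the span of $O,O'$. Up to scaling, the vectors $W(\omega)$ with $\omega\in G$ are exactly the wall vectors for which $o$ and $o'$ are nearest. If $\omega$ is interior to $G$, no third centre is nearest.

**The set $\mathcal S$.** Apply Lemma 2.6 to $G$. For a chosen cap $K$ with centre $\zeta$ and radius $\alpha$, put $P_K=(\cos\alpha)E+\zeta$. An *axis vector* of $K$ is a vector
$$\lambda O+\lambda'O'+\mu P_K\quad\text{with }\lambda,\lambda',\mu>0\text{ and }\mu^2\sin^2\alpha=2\beta\lambda\lambda'.$$
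It is null, and it is orthogonal to $W(\omega)$ for every $\omega\in\partial K$. Put
$$M(s)=O+s^2O'+s\frac{\sqrt{2\beta}}{\sin\alpha}P_K .$$

The set $\mathcal S$ consists of all centres and, for each pair $o,o'$ as above, of the following vectors:

- $W(\omega)$ for $\omega$ in a $\tau$-net of $G_0$;
- for each cap $K$ of radius $\alpha\ge\tau$, the vectors $W(\omega)$ for $\omega$ in a $\tau$-net of $\partial K$;
- for each such cap, the vectors $M(s)$ with $s=(1+\tau/\alpha)^{-i}\ge\tau^2$, $i\ge0$, and the same vectors with $O,O'$ exchanged.

A cap contributes $\mathcal O(\frac\alpha\tau\log\frac1\tau)$ vectors. Summing over the dyadic radii and using $1<\gamma<2$, we obtain
$$|\mathcal S|=\mathcal O\big(\rho^{-3}\tau^{-\gamma}\log\tfrac1\tau\big)=\mathcal O\big(\rho^{-9}\delta^{-\gamma}\log\tfrac1\delta\big)=\mathcal O(\rho\delta^{-2}).$$

**Condition (a).** We first prove the following claim about a cap $K$ of the pair $o,o'$.

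*Let $N$ be null, with $[N,O],[N,O']\ge0$ and $[N,W(\omega)]>0$ for all $\omega\in K$. Then $[N,P_K]\ge0$. If $[N,W(\omega)]>0$ also on $\partial K$, then $[N,P_K]>0$.*

By (3), $|\vec N|_U\ge|N_0|$, so the hypothesis forces $\vec N\ne0$. Normalize $|\vec N|_U=1$ and write $N_0=\cos\varphi$ with $\varphi\in[0,\pi]$. Since $[N,W(\omega)]=\cos\varphi-\vec N\cdot\omega$, the closed cap of radius $\varphi$ around $\vec N$ misses $K$. The angle between $\vec N$ and $\zeta$ is thus at least $\alpha+\varphi$, and
$$[N,P_K]\ge\cos\alpha\cos\varphi-\cos(\alpha+\varphi)\ge0 .$$
Under the stronger hypothesis, the angle exceeds $\alpha+\varphi$ and the first inequality is strict. This proves the claim.

It remains to check $[N,M]\ge0$ for $N\in\mathcal S$ and an axis vector $M$ of $K$.

- If $N\in\{O,O'\}$, then $[N,P_K]=0$. The claim applies to every other centre, since $K$ is interior to $G$.
- A wall vector in $\mathcal S$ is not proportional to any $W(\omega)$ with $\omega\in K$. The claim applies by (2).
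- If $N$ is an axis vector of $K$, use the arithmetic-geometric mean inequality.
- Let $N$ be an axis vector of another cap $K'$, possibly of another pair. The first case gives $[N,O],[N,O']\ge0$. For $\omega\in K$, the vector $W(\omega)$ is not proportional to any wall vector from the closure of $K'$. By (2) and the claim for $K'$, we have $[W(\omega),P_{K'}]>0$, and hence $[N,W(\omega)]>0$. Now the claim for $K$ applies to $N$.

**Condition (b).** Let $x\in S^3$; we may assume that it is not a centre. Follow the geodesic from a nearest centre $o$ through $x$ until a second centre $o'$ is nearest. Along this geodesic, both components of $N(\cdot,\psi(\cdot))$ move on great circles at unit speed. Hence
$$N(x,\psi(x))=\lambda O+aW(\omega)\quad\text{with }\lambda\ge0,\ 0<a\le1,\ \omega\in G .$$
Suppose first that $\omega$ lies in no cap of radius at least $\tau$. Replace $\omega$ by a point of the net of $G_0$ within distance $2\tau$. The resulting vector is null, lies in $\operatorname{cone}(\mathcal S)$, and has moved by $\mathcal O(\tau/\rho)$.

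Now let $\omega$ lie in a cap $K$ of radius $\alpha\ge\tau$. The function
$$v\mapsto\min_{\omega'\notin K}[N(x,v),W(\omega')],$$
with the minimum over all unit vectors of $U$ outside $K$, is positive at $v=\psi(x)$. It is nonpositive at $v=0$, because there $N_0=0$ and the complement of $K$ contains antipodal points. So it vanishes at some $v\in[0,\psi(x))$.

Write $N=N(x,v)$ as in (3). By (1), its coefficients $\lambda,\lambda'$ are positive, so
$$|\vec N|_U>N_0=\max_{\omega'\notin K}\vec N\cdot\omega' .$$
The direction of $\vec N$ therefore lies in $K$, and the maximum is attained at a nearest point $\omega_0\in\partial K$. Thus $\vec N=a_0\omega_0+\mu\zeta$ with $a_0,\mu\ge0$, and $a_0+\mu\cos\alpha=N_0\le1$. By symmetry, assume $\lambda'\le\lambda$. Since $N$ is null,
$$N=a_0W(\omega_0)+\lambda M(s),\qquad s=\sqrt{\lambda'/\lambda}\le1 .$$
We also have $\lambda=\mathcal O(\rho^{-2})$, $\mu\le2$ and $\lambda'\le\sqrt{\lambda\lambda'}=\mathcal O(\alpha/\rho)$.

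Round $s$ down to the next value $s'$ used in $\mathcal S$. If there is none, then $s<2\tau^2$, and we take $s'=0$, so that $M(s')=O$. In both cases, the coefficient of $O'$ drops by $\mathcal O(\tau/\rho)$ and that of $P_K$ drops by some $\Delta=\mathcal O(\tau/\alpha)$.

Choose $\omega_1$ in the net of $\partial K$ within $\tau$ of $\omega_0$. Then
$$(a_0+\Delta)W(\omega_1)+\lambda M(s')$$
is a null vector in $\operatorname{cone}(\mathcal S)$. As $P_K-W(\omega_1)$ has length $\mathcal O(\alpha/\rho)$, this vector is within $\mathcal O(\tau/\rho)$ of $N$.

For small $\delta$, the errors $\mathcal O(\tau/\rho)$ are at most $\delta$, which proves (b). Lemma 2.5, with $\delta$ a small multiple of $\sqrt\epsilon$, now gives the theorem with $c_0=(2-\gamma)/22$. □

**Corollary 2.7.** *For fixed $n,p$ with $p+1\ge\frac34(n-1)$, we have $q(n,p,\epsilon)=\mathcal O(\epsilon^{-1+c_0})$, with an implied constant depending on $n$.*

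*Proof.* Write $n-1=4k+t$ with $0\le t\le3$. Apply Lemma 2.2 to $k$ copies of Theorem 2.4 and $t$ polygonal approximations of $\mathbb L^2$. The number of additional variables is $3k+t-1=\lceil\frac34(n-1)\rceil-1$. □

## 3 Lower Bounds

Fix $n\ge2$ and $p\ge1$, and put $d=n-1$. Consider an inner $\epsilon$-approximation of $\mathbb L^n$ with $q$ inequalities and $p$ additional variables.

In the proofs of this section, $C$ and the constants in $\mathcal O(\cdot)$ depend only on $n$ and $p$. We choose $\eta>0$ small in terms of these constants, and then take $\epsilon$ small in terms of $\eta$. The symbol $\lesssim$ hides constants that may also depend on $\eta$. The symbol $\lessapprox$ hides, in addition, a fixed power of $\log\frac1\epsilon$.

### 3.1 Certificates and Labels

We begin with a slack factorization in the manner of Yannakakis [1991]. Let $m=\lfloor\sqrt{\eta/\epsilon}/(1+4d)\rfloor$.

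**Lemma 3.1.** *There exist*

- *a set $X\subset\mathbb R^d$ consisting of one point within $\sqrt\eta$ of each point of the grid $\{2,4,\dots,2m\}^d$,*
- *a space $\mathcal W$ of functions on $\mathbb R^d$ in which the affine functions have codimension at most $p+1$, and*
- *nonnegative functions $a_1,\dots,a_q\in\mathcal W$,*

*such that for every $y\in X$,*
$$\sum_{i=0}^pg_{y,i}(x)=|x-y|^2+\theta_y\qquad(x\in\mathbb R^d).\tag{4}$$
*Here $0\le\theta_y\le\eta$, and each $g_{y,i}$ is a nonnegative multiple of a single $a_j$.*

*Proof.* Rescale $r$ so that the projection contains $\mathbb L^n$ and satisfies $|z|\le(1+\epsilon)r$. Substitute $r=m^2+t$ and $z=(2mx,m^2-t)$, so that $r^2-|z|^2=4m^2(t-|x|^2)$.

For each $x$, choose feasible additional variables $h(x)$ at $t=|x|^2$, and let $a_j(x)$ be the slack of the $j$-th inequality. Let $\mathcal W$ be spanned by the affine functions, $|x|^2$ and the coordinates of $h$.

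For a grid point $w$, the choice $(x,t)=(w,|w|^2-\eta)$ gives $|z|^2\ge(1+4\epsilon)r^2$ and is infeasible. By Helly's theorem in $\mathbb R^p$ and Farkas' lemma, some nonnegative combination of at most $p+1$ slacks is an affine function of $(x,t)$ alone that is negative at this point.

This function is nonnegative for $t\ge|x|^2$, so its coefficient of $t$ is positive. After scaling, it equals $t-2\langle y,x\rangle+|y|^2+\theta_y$ for some $y$ and $\theta_y\ge0$ with $|w-y|^2+\theta_y<\eta$. Setting $t=|x|^2$ gives (4), after padding with zero terms. □

Distinct points of $X$ have distance at least $1$. We call the indices $0,\dots,p$ *colours*. Let $Q=[-5m,5m]^d$, and let $\sigma_{y,i}=\max\{1,\sup_Qg_{y,i}/\eta\}\lesssim m^2$.

The *$i$-label* of $y$ consists of the index $j$ used for $g_{y,i}$ and the integer $\lceil\log_{1+\eta}\sigma_{y,i}\rceil$. The *fine $i$-label* also records $\lceil\log_{1+\eta/m}\sigma_{y,i}\rceil$. With
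$$\Lambda=q\log m,$$
there are $\lesssim\Lambda$ labels and $\lesssim\Lambda m$ fine labels. If $y$ and $y'$ have the same $i$-label, then
$$g_{y,i}\le(1+\eta)g_{y',i}+\eta\ \text{ on }Q,\qquad\text{and hence}\quad g_{y,i}(y')\le3\eta .\tag{5}$$
For equal fine labels, the factor $1+\eta$ improves to $1+\eta/m$. By (4) and (5), distinct points cannot agree in all their labels.

The *$l$-cell* of $y$ is the set of points of $X$ that have the same label as $y$ in every colour other than $l$. There are $\lesssim\Lambda^p$ cells of each colour.

By dyadic pigeonholing, there are numbers $1\le R_l\lesssim m$ and a set $Y\subseteq X$ such that
$$|Y|\gtrsim m^d/\log^{p+1}m,\qquad R_l\le1+\operatorname{diam}(l\text{-cell of }y)<2R_l\tag{6}$$
for all $y\in Y$ and all $l$. We will shrink $Y$ a bounded number of times by constant factors, which preserves (6).

If $R_l\ge2$, the $l$-cell of each $y\in Y$ contains a *far point* $x$ with $|x-y|\ge R_l/4$. By (4) and (5), it satisfies
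$$g_{y,l}(x)=|x-y|^2+\mathcal O(\eta),\qquad g_{y,i}(x)=\mathcal O(\eta)\quad(i\ne l).\tag{7}$$

We need three elementary facts. The last is the cone criterion familiar from geometric measure theory (see Mattila [1995]). We write $\pi_V$ for the orthogonal projection onto $V$.

**Lemma 3.2.**

*(a) Assign to each $y\in Y$ a subset $D(y)$ of a fixed ball of dimension and radius at most $C$. After shrinking $Y$ by a constant factor, every point of $D(y')$ is within $\eta$ of a point of $D(y)$, for all $y,y'\in Y$.*

*(b) Let $\Gamma_0,\dots,\Gamma_k$, $k\le p$, be graphs on $Y$. Suppose that $\langle u,v\rangle\le C\eta|u||v|$ whenever $\{y,y+u\}$ and $\{y,y+v\}$ are edges of different graphs. After shrinking $Y$ by a constant factor, there are pairwise orthogonal subspaces $V_i$ such that $|\pi_{V_i}u|\ge|u|/2$ for every remaining edge $\{y,y+u\}$ of $\Gamma_i$.*

*(c) Let $Z\subset\mathbb R^d$ have diameter at most $\Delta$. Suppose that $|\pi_V(x-x')|\ge|x-x'|/2$ for all $x,x'\in Z$ with $|x-x'|\ge\rho$. Then $Z$ is covered by $\lesssim(1+\Delta/\rho)^{\dim V}$ balls of radius $\rho$.*

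*Proof.* (a) Partition the ball into $\lesssim1$ parts of diameter at most $\eta$. Classify $y$ by the parts that $D(y)$ meets, and keep the largest class.

(b) For each $i$, apply (a) to the unit directions of the $\Gamma_i$-edges leaving $y$. Let $S_i=-S_i$ be the set of directions of the remaining edges of $\Gamma_i$. Comparing with the original edges at one remaining vertex gives $\langle u,v\rangle\le(C+2)\eta$ for $u\in S_i$, $v\in S_l$, $i\ne l$. By symmetry, the same bound holds for $|\langle u,v\rangle|$.

For small $\eta$, such sets always admit the required subspaces. Otherwise, take counterexamples with $\eta\to0$. Along a subsequence, each $S_i$ is always empty or converges in the Hausdorff metric. The limits span pairwise orthogonal subspaces, and these serve for all late members of the subsequence, a contradiction.

(c) A maximal $\rho$-separated subset of $Z$ projects to a $\rho/2$-separated subset of $V$. □

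### 3.2 Orthogonality of Cells

The counting bound uses only that the labels determine $y$. The next lemma uses the Euclidean geometry in (4).

**Lemma 3.3.** *Let $y,y+u,y+v\in Y$ with $u,v\neq0$. Suppose that $y+u$ has the same $l$-label as $y$, and that $y+v$ lies in the $l$-cell of $y$ with $|v|\le\eta R_l$. Suppose also that $|u|\le|v|$, or that $y$ and $y+v$ have the same fine labels in all colours other than $l$. Then*
$$\langle u,v\rangle\le C\eta|u||v| .$$

*Proof.* Assume that $\alpha,\beta\in[0,1]$ satisfy, on $Q$,
$$g_{y,l}\le(1+\alpha)g_{y+u,l}+\eta,\qquad g_{y,i}\le(1+\beta)g_{y+v,i}+\eta\quad(i\ne l).$$
Add these inequalities at the point $y+u+v\in Q$. By (4),
$$|u+v|^2\le(1+\alpha)|v|^2+(1+\beta)|u|^2+C\eta,$$
that is,
$$2\langle u,v\rangle\le\alpha|v|^2+\beta|u|^2+C\eta .\tag{8}$$

If $|u|>|v|$, the fine labels agree, and we may take $\alpha=\eta$ and $\beta=\eta/m$. The claim follows from $1\le|v|<|u|\le Cm$.

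If $|u|\le|v|$, take $\beta=\eta$. Since $R_l\ge1/\eta$, the $l$-cell of $y+u$ has a far point, at a distance $t\ge R_l/4$ from $y+u$. The functions $g_{y,l}$ and $g_{y+u,l}$ are proportional. Evaluating them at this point with (4) and (7) bounds their ratio by
$$\frac{(t+|u|)^2+\eta}{t^2-C\eta}\le1+C\frac{|u|}{R_l}\le1+C\eta\frac{|u|}{|v|} .$$
So we may take $\alpha=C\eta|u|/|v|$, and (8) again gives the claim. □

**Theorem 3.4.** *We have $q\gtrsim m^{(d-\lfloor d/(p+1)\rfloor)/p}/\log^3m$.*

*Proof.* Join two points of $Y$ in $\Gamma_i$ if they lie in the same $i$-cell and have distance at most $\eta R_i$. Consider edges $\{y,y+u\}$ of $\Gamma_i$ and $\{y,y+v\}$ of $\Gamma_l$, with $i\ne l$ and, by symmetry, $|u|\le|v|$. Then $y+u$ has the same $l$-label as $y$, so Lemma 3.3 applies.

Lemma 3.2(b) now gives pairwise orthogonal subspaces $V_0,\dots,V_p$ of $\mathbb R^d$. One of them, say $V_i$, has dimension at most $\lfloor d/(p+1)\rfloor$.

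By (6), the points of $Y$ in an $i$-cell split into $\lesssim1$ parts of diameter at most $\eta R_i$. Each part is a clique of $\Gamma_i$, so it has $\lesssim m^{\dim V_i}$ points by Lemma 3.2(c). Therefore
$$m^d/\log^{p+1}m\lesssim|Y|\lesssim(q\log m)^p\,m^{\lfloor d/(p+1)\rfloor}.$$
Taking $p$-th roots proves the theorem. □

Since $m$ has order $\epsilon^{-1/2}$, this is Part 2 of Theorem 1.1. Together with Corollary 2.3, it gives the following optimality statement.

**Corollary 3.5.** *Fix $n$ and $p\ge1$. If $p+1$ divides $n$, then $q(n,p,\epsilon)=\epsilon^{-\frac n{2(p+1)}+o(1)}$. For every fixed $n\ge2$, we have $q(n,1,\epsilon)=\epsilon^{-\frac12\lfloor n/2\rfloor+o(1)}$.*

*Proof.* If $n=b(p+1)$ or $n-1=b(p+1)$, then $d-\lfloor d/(p+1)\rfloor=bp$. For $p=1$, one of these cases always occurs. □

### 3.3 The Exponent in High Dimension

Let $b=\lceil d/(p+1)\rceil$ and $s=b-2p$, and note that $d-pb\ge b-p$. Part 3 of Theorem 1.1 is the following statement.

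**Theorem 3.6.** *If $s>0$, then $q\gtrapprox m^{\,b-2p^2/s}$.*

If $s\le2p^2$, the exponent is at most $b-1$ and Theorem 3.4 suffices. We may therefore assume $s>2p^2$, and also $\Lambda\le m^b$. Put $R=\min_lR_l$.

An *$i$-class* is the set of points of $Y$ with a given $i$-label. We bound the size of the classes separately above and below the scale $R$.

**Lemma 3.7.** *After shrinking $Y$ by a constant factor, every class is covered by $\lesssim(m/R)^{d-s}$ balls of radius $R$. Moreover, $m/R\lessapprox m^{p/s}$.*

*Proof.* Fix a colour $i$. Join two points in $\Gamma_0$ if they have the same $i$-label. Join them in $\Gamma_1$ if their fine labels agree in all other colours and their distance is at most $\eta R_i$. Lemmas 3.3 and 3.2(b) give orthogonal subspaces $V_0,V_1$.

Counting as in Theorem 3.4, now with fine labels, gives $m^d\lessapprox(\Lambda m)^pm^{\dim V_1}$. Thus $\dim V_1\ge d-p(b+1)\ge s$, and $\dim V_0\le d-s$. Lemma 3.2(c) proves the first claim for colour $i$. We repeat this for every colour.

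For the second claim, choose $l$ with $R_l=R$. At least half of $Y$ lies in $l$-cells that contain $\gtrsim|Y|/\Lambda^p\gtrapprox m^{b-p}$ points of $Y$. Within one cell, these points have distinct $l$-labels.

Tile $\mathbb R^d$ by cubes of side $R$. This half of $Y$ meets $\gtrapprox(m/R)^d$ cubes, and the $2R$-neighbourhood of each such cube meets $\gtrapprox m^{b-p}$ different $l$-classes. By the first claim, a class meets $\lesssim(m/R)^{d-s}$ of these neighbourhoods. Double counting yields
$$m^b\ge\Lambda\gtrapprox m^{b-p}(m/R)^s .\qquad□$$

In particular, $R\ge\sqrt m$ for large $m$. Put $T=\log^{p+2}m$.

**Lemma 3.8.** *After shrinking $Y$ by a constant factor, there are a colour $i$ and a subspace $V$ with $\dim V\le d-b$ such that*
$$|\pi_V(x-y)|\ge|x-y|/2$$
*whenever $x,y$ lie in the same $i$-class and $T/\eta\le|x-y|\le\eta R$.*

*Proof.* **Step 1: each certificate is a basis.** Let $y\in Y$ have far points $x_0,\dots,x_p$, and let $1\le\rho\le T$. Suppose that
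$$f=\sum_l\kappa_lg_{y,l}+A,$$
where $A$ is affine and $|f|\le F\rho^2$ on the ball of radius $\rho$ around $y$. By (4), $|A|\le C(F+|\kappa|)\rho^2$ on this ball, so $|\nabla A|\le C(F+|\kappa|)\rho$. Evaluating at $x_l$ and using (7) gives
$$\kappa_l=\frac{f(x_l)}{|x_l-y|^2}+\mathcal O\Big((F+|\kappa|)\frac\rho R\Big).\tag{9}$$
For $f=0$, this forces $\kappa=0$. Hence $g_{y,0},\dots,g_{y,p}$ form a basis of $\mathcal W$ modulo affine functions.

For $y'\in Y$ with $0<\rho=|y'-y|\le T$, we can therefore write uniquely
$$g_{y',i}=\sum_l\kappa_{il}g_{y,l}+A_i,\qquad A_i\text{ affine}.\tag{10}$$
Since $0\le g_{y',i}(x)\le|x-y'|^2+\eta$, equation (9) shows that the matrix $\kappa=\kappa(y,y')$ satisfies
$$\|\kappa\|\le C,\qquad\kappa_{il}\ge-C\rho/R .$$
The same holds for its inverse $\kappa(y',y)$.

By (4), all column sums of $\kappa$ equal $1$. Setting $\nu_i(y,y')=-\nabla A_i/(2\rho)$, we obtain
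$$|A_i(y)|\le C\rho^2,\qquad|\nu_i(y,y')|\le C,\qquad\sum_i\nu_i(y,y')=\frac{y'-y}\rho .\tag{11}$$

**Step 2: aligned pairs.** Call $y,y'$ as above *aligned* if both $\kappa$ and $\kappa^{-1}$ are within $\eta$ of the identity. Write $\kappa=I+B$, so that $\kappa^{-1}=I-B+\mathcal O(\|B\|^2)$.

The entrywise lower bounds on $\kappa$ and $\kappa^{-1}$ show that the off-diagonal entries of $B$ are $\mathcal O(\rho/R+\|B\|^2)$. Its column sums vanish, so the same holds on the diagonal. As $\|B\|\le\eta$, we conclude that $\|B\|\le C\rho/R$. Inverting (10) also gives
$$\nu_i(y',y)=-\nu_i(y,y')+\mathcal O(\eta).\tag{12}$$

If $x$ has the same $i$-label as $y$, then (4), (5), (10) and (11) imply
$$0\le g_{y',i}(x)\le C\rho^2+C\frac\rho R|x-y|^2-2\rho\langle\nu_i(y,y'),x-y\rangle .$$
Consequently,
$$\langle\nu_i(y,y'),x-y\rangle\le C\eta|x-y|\qquad\text{if }T/\eta\le|x-y|\le\eta R .\tag{13}$$

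**Step 3: one colour constrains $b$ directions.** Let $D(y)$ consist of the tuples $(\nu_i(y,y'))_{i=0}^p$ for all $y'$ aligned with $y$. Shrink $Y$ according to Lemma 3.2(a).

Fix a coordinate $k\le d$. Cut the grid into $\lesssim m^d/T$ runs of at most $T/3$ consecutive points parallel to the $k$-th axis. By (6), some run corresponds to $\gtrsim\log m$ points of $Y$.

Fix one of these points, $y_0$. The matrices $\kappa(y_0,y)$ for the others are bounded and have bounded inverses, and $\kappa(y,y')=\kappa(y_0,y')\kappa(y_0,y)^{-1}$. For large $m$, the pigeonhole principle therefore gives an aligned pair $y_k,y_k'$ in the run. Order it by increasing $k$-th coordinate.

Let $H_i$ be the $d\times d$ matrix whose $k$-th row is $\nu_i(y_k,y_k')$. By (11),
$$\sum_iH_i=I+\mathcal O(\sqrt\eta).\tag{14}$$
By (12) and the choice of $Y$, every set $D(y)$ contains tuples within $C\eta$ of $(\nu_i(y_k,y_k'))_i$ and of its negative. Thus (13) gives
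$$|H_i(x-y)|\le C\eta|x-y|\tag{15}$$
for all $x,y$ in the same $i$-class whose distance is in the stated range.

Let $V_i$ be spanned by the right singular vectors of $H_i$ with singular value below $\frac1{2(p+1)}$. By (14), the spaces $V_0,\dots,V_p$ have trivial intersection. Their codimensions therefore sum to at least $d$, and some $V=V_i$ has codimension at least $b$. By (15), the component of $x-y$ orthogonal to $V$ has length at most $C\eta|x-y|$. □

*Proof of Theorem 3.6.* Take the colour $i$ from Lemma 3.8. By Lemma 3.7, an $i$-class splits into $\lesssim(m/R)^{d-s}$ parts of diameter at most $\eta R$. By Lemmas 3.8 and 3.2(c), each part is covered by $\lesssim R^{d-b}$ balls of radius $T/\eta$. Each such ball contains $\lessapprox1$ points of $X$. Hence
$$\Lambda\gtrapprox\frac{m^d}{(m/R)^{d-s}R^{d-b}}=m^b\Big(\frac Rm\Big)^{2p}\gtrapprox m^{\,b-2p^2/s},$$
where the last step uses Lemma 3.7. □

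## 4 Conclusions and Future Work

For a fixed number $p$ of additional variables, the exponent $\frac12\lceil\frac{n-1}{p+1}\rceil$ of the tower is exact when $p+1$ divides $n$ or $n-1$. It is within $\mathcal O(1/n)$ of the optimum in general. It is not always exact, as the circle packing construction shows.

We have not determined the exact exponent in the remaining cases. For $n=5$ and $p=2$, our bounds place it between $\frac34$ and $1-c_0$. We did not optimize $c_0$, and Apollonian packings are a natural candidate for improving it. We also do not know whether the error term in Part 3 of Theorem 1.1 is necessary for large $n$. Finally, the new construction is asymptotic, and we make no claim about its performance in a solver.

## References

A. Bärmann, A. Heidt, A. Martin, S. Pokutta, and C. Thurner. Polyhedral approximation of ellipsoidal uncertainty sets via extended formulations: a computational case study. *Computational Management Science*, 13:151–193, 2016.

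A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

R. Bidaux, N. Boccara, G. Sarma, L. de Seze, P. G. de Gennes, and O. Parodi. Statistical properties of focal conic textures in smectic liquid crystals. *Journal de Physique*, 34:661–672, 1973.

T. E. Cecil. *Lie Sphere Geometry*. Springer, second edition, 2008.

M. Conforti, M. Di Summa, and Y. Faenza. Balas formulation for the union of polytopes is optimal. arXiv:1711.00891, 2017.

F. Glineur. Computational experiments with a linear approximation of second-order cone optimization. Image Technical Report 001, Faculté Polytechnique de Mons, 2000.

A. P. Goucha, J. Gouveia, and P. M. Silva. On ranks of regular polygons. *SIAM Journal on Discrete Mathematics*, 31, 2017. arXiv:1610.09868.

V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In *Proceedings of IPCO 2011*, pages 287–300, 2011.

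B. Kocuk. Rational polyhedral outer-approximations of the second-order cone. *Discrete Optimization*, 40, 2021.

P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

J. P. Sethna and M. Kléman. Spheric domains in smectic liquid crystals. *Physical Review A*, 26:3037–3040, 1982.

A. Vandaele, N. Gillis, and F. Glineur. On the linear extension complexity of regular $n$-gons. *Linear Algebra and its Applications*, 521:217–239, 2017.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
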